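# Distributed Medium Access with Near-Minimal Backlog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $n$ queues with independent Bernoulli arrivals at the nodes of a connected interference graph, in slotted time. Shah, Shin and Tetali gave an algorithm that uses carrier sensing, passes no messages, and is stable throughout the capacity region. We strengthen stability to near-optimality of the mean backlog on every instance.

For each $\delta>0$ we construct one algorithm that needs only acknowledgements. Its nodes are anonymous, may start in arbitrary states, and are told neither the graph, nor its size, nor the arrival rates. The network is positive recurrent throughout the capacity region. Its stationary mean backlog is within $\delta$ of the best achievable by distributed algorithms that have the same feedback and are designed for the given graph and rates. The same holds with carrier sensing.

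On a fixed graph, with rates bounded away from one, this backlog is asymptotic to the centralized optimum in heavy traffic. On the complete graph with fixed $n\ge2$ and equal rates of total $1-\varepsilon$, it is $(n-1)/(2n\varepsilon)+\Theta(\log(1/\varepsilon))$. The algorithm uses dummy transmissions and exhaustive local search, and we do not bound its convergence time.

## 1 Introduction

Let $G$ be a graph on $\{1,\dots,n\}$ with a queue at each node. In slot $t=0,1,\dots$, node $i$ receives $A_i(t)\in\{0,1\}$ packets. These variables are independent, with means $\lambda_i$. In each slot, every node decides whether to *attempt* a transmission. We put $\sigma_i(t)=1$ if $i$ attempts and none of its neighbors does, and $\sigma_i(t)=0$ otherwise. Then
$$Q_i(t+1)=(Q_i(t)-\sigma_i(t))^++A_i(t).$$
As in [1], an empty node may attempt, and no node can read another node's packets. The *backlog* is $\|Q(t)\|$, where $\|\cdot\|$ is the $\ell_1$ norm.

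A node sees its own queue and arrivals. At the end of each slot it also receives feedback, according to one of three models.

- **(F1)** If it attempted, it learns whether it succeeded.
- **(F2)** It learns whether some neighbor attempted.
- **(F3)** It learns which neighbors attempted.

Let $\mathcal I(G)\subset\{0,1\}^n$ be the family of independent sets. The *load* of a vector $x\ge0$ is
$$\rho(x)=\min\Big\{\sum_{\sigma\in\mathcal I(G)}\alpha_\sigma:\ \alpha\ge0,\ \sum_\sigma\alpha_\sigma\sigma\ge x\Big\}.$$
It is monotone and subadditive, and $\|x\|_\infty\le\rho(x)\le\|x\|$. The capacity region is $\Lambda=\{\lambda\ge0:\rho(\lambda)<1\}$. We write $\varepsilon=\varepsilon(\lambda)=1-\rho(\lambda)$.

In a *tailored algorithm*, the decision of a node is an arbitrary function of $G$, $\lambda$, its identity, the time, a random seed shared by all nodes, and its own past arrivals and feedback. For a fixed feedback model, let
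$$D=D(G,\lambda)=\inf\ \liminf_{h\to\infty}\frac1h\sum_{t<h}\mathbb E\|Q(t)\|,$$
where the infimum is over tailored algorithms started with empty queues. Let $\mathrm{OPT}\le D$ be the same infimum over centralized schedulers that see the entire past.

**Definition 1 ($\delta$-optimal).** Consider a time-homogeneous randomized rule with countable memory. It is run by every node and does not depend on $G$, $n$ or $\lambda$. The queues and memories form the *network Markov chain*. The rule is *$\delta$-optimal* if the following hold for every connected $G$ and every $\lambda\in\Lambda$.

1. From every initial state, the chain almost surely enters one and the same closed communicating class. This class is positive recurrent and aperiodic.
2. The stationary mean backlog is at most $D(G,\lambda)+\delta$.

The components of a disconnected graph evolve independently. Hence property 1 extends to all graphs, and property 2 holds for each component.

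### 1.1 Prior Work

Polynomial back-off is stable up to capacity on complete graphs [2] and under bipartite matching constraints [3]. For general graphs, Rajagopalan, Shah and Shin [4] and Jiang and Walrand [5] introduced adaptive carrier-sensing algorithms. Shah, Shin and Tetali [1] then proved positive recurrence on every graph, in discrete time and without messages. Their algorithm keeps counters for each neighbor and thus uses (F3). Their theorem does not bound the mean backlog.

The centralized MaxWeight rule minimizes workload in heavy traffic under a resource pooling condition [6]. Queue-based random access can behave much worse in that regime [7, 8]. The closest quantitative result that we know for the present model is due to Ouyang and Teneketzis [9]. On the complete graph, with labelled users and idle/success/collision feedback, they obtain mean backlog at most $2n(1-\varepsilon)/\varepsilon$.

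Garncarek, Jurdziński and Kowalski [10] stabilize a single channel against adversarial arrivals using only local queue information. Decentralized learning in bipartite queueing systems is studied in [11, 12].

### 1.2 Our Contribution

We construct a $\delta$-optimal rule for every $\delta>0$ and each feedback model (Theorem 1). Property 1 under (F1) already implies the conclusion of the main theorem of [1]. Our main contribution is property 2. It says that identities, a common clock, shared randomness and exact knowledge of the instance together save at most $\delta$ packets in steady state. This holds at every load, and the error does not depend on the connected graph. We know of no earlier guarantee of this kind for medium access.

We then estimate $D$. Theorem 2 compares it with the centralized optimum on every connected graph. Theorem 3 finds its leading term and the exact order of its second term on the symmetric collision channel.

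Several ingredients have precedents. Deliberate collisions serve as signals in multi-player bandits [13], and our polls are a form of beep wave [14]. Redrawing a guess after it is contradicted resembles trial-and-error learning [15]. The proof of Theorem 2 uses periodic review in the spirit of [16]. The principle that a queue can be tracked to accuracy $x$ with one signal per $x^2$ slots appears in load balancing [17]. The lower bound in Theorem 3 uses the rectangle property from communication complexity.

Unlike the algorithm of [1], ours is not simple. There are complexity-theoretic obstacles to combining low delay with efficient computation on all graphs [18], and we make no attempt at efficiency.

### 1.3 Organization

Section 2 gives the algorithm and the theorems, and Section 3 outlines the main proof. Section 4 collects preliminaries. Section 5 derives Theorem 1 from two lemmas, which are proved in Sections 6 and 7. Sections 8 and 9 prove Theorems 2 and 3.

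## 2 Algorithm and Its Optimality

A node is either *lost* or *active*. An active node holds a *modulus* $N\ge1$, a *label* $v\in\{1,\dots,N\}$ and a *level* $k\ge1$. Put
$$T=2^k,\qquad m=m_k=2^{T^2}.$$

A lost node attempts in every slot, and after each slot it becomes active with probability $1/2$. It then draws $N$ with probability proportional to $2^{-2^N}$, draws $v$ uniformly, and starts a measuring stage at level 1. We define stages from smaller units.

**Polls.** A poll consists of $N+1$ passes of $N$ slots. A node with input 1 starts *on*, and a node with input 0 starts *off*. An on node attempts in every slot. An off node attempts only in slot $v$ of each pass, and turns on if that attempt fails. The output is 1 if the node ends on.

Suppose that all nodes start a poll together with the same $N$. After $j$ passes, every node within distance $j$ of an input 1 is on. If the labels are distinct and all inputs are 0, no attempt fails. So on a connected graph with distinct labels, every node outputs the OR of the inputs. A designated node can therefore *announce* a string, using one poll per bit.

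**Checks.** Let $b=N(N+1)^2$, and let $P_N$ be the $2b(N+1)$-th prime. A check occupies slots $0,\dots,P_N-1$.

- Slots $0,\dots,b-1$ hold $N+1$ polls. The node inputs fresh fair coins to polls $v$ and $N+1$, and 0 to the others.
- Slots $2b,4b,\dots,2bN$ are *reserved*. Among these, the node attempts only in slot $2bv$.
- All other slots are *free*. In each, the node attempts with probability $1/2$ and ignores the result.

The attempt in slot $2bv$ is *guarded*. So are the attempts in poll $v$ when the node's input to that poll is 0. If a guarded attempt fails, the node becomes lost at once.

**Frames.** A frame is *opening*, *measuring* or *serving*; call these types 0, 1 and 2. On starting an opening frame, a node erases its memory except for $N,v,k$. A frame has five steps.

1. *Gate.* Repeat checks until the last poll of a check outputs 0.
2. *Comparison.* Let $\kappa=3k+\text{type}$. For $j=1,2,\dots$, run a poll with input $\mathbf 1\{\kappa\le j\}$, until the output is 1. Then run a poll with input $\mathbf 1\{\kappa>j\}$. If it outputs 1, begin a new measuring stage at level 1, with the rest of the present frame as its opening frame.
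3. *Survey* (opening frames only).
   - Use $N$ polls to find which labels are in use. Say there are $n'$.
   - For each pair of labels, use one slot in which only those two labels attempt, and then one poll to announce whether they collided. Under (F3), these slots also tell a node which neighbor has which label.
   - The smallest label in use announces a fair bit and the $N\times N$ matrix of a uniformly random bijection from the labels in use to $\{1,\dots,n'\}$. A node that hears a malformed announcement becomes lost.
   - Apply the bijection, set $N=n'$, and record the labelled graph. If the bit is 1, wait one slot.
4. *Data period* of $T$ slots. In a serving frame, follow the current plan, defined below. Otherwise stay silent and count arrivals.
5. *Report* (except in serving frames). Each label in turn announces its count, using $k+1$ bits.

**Plans.** A *plan* is a deterministic rule for $T$ slots on the recorded labelled graph. Under a plan, the decisions of node $i$ depend on $\min(q_i,T)$, where $q_i$ is its initial queue, and on its arrivals and feedback within those slots. There are finitely many plans.

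Let $V_h(\mu)$ be the minimum of $\sum_{t<h}\mathbb E\|Q(t)\|$ over tailored algorithms that start empty and have arrival rates $\mu$. Put $B(\mu)=24n/\varepsilon(\mu)$. A plan is *certified at $\mu$* if, for every initial vector $q\in\mathbb Z_+^n$,
$$\mathbb E_\mu\Big[\sum_{t<T}\|Q(t)\|+B(\mu)\big(\|Q(T)\|_2^2-\|q\|_2^2\big)\Big]\le V_T(\mu)+\frac{\delta T}2-B(\mu)T^{1/3}(1+\|q\|).\tag{1}$$
A node evaluates all these quantities on its recorded graph.

**Stages.** A *measuring stage* is an opening frame followed by $m-1$ measuring frames. Its reports give the vector $p$ of empirical arrival rates over $mT$ slots. Its *box* is $\{\mu\in[0,1]^N:\|\mu-p\|_\infty\le T^{-4}\}$. The stage is *accepted* if

- $k\ge k_0(N,\delta)$, a constant specified in Section 5;
- $\varepsilon(\mu)\ge1/T$ throughout the box; and
- some plan is certified at every point of the box.

If the stage is rejected, the node starts a measuring stage at level $k+1$. If it is accepted, the node takes the first such plan in a fixed enumeration and runs a *serving stage* of $m^{10}$ serving frames. It then starts a measuring stage at level 1.

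Acceptance is decidable. Both sides of (1) are affine in those coordinates $q_i$ that are at least $T$. Hence (1) reduces to finitely many semialgebraic conditions on $\mu$. We may assume that $\delta$ is rational.

**Theorem 1.** *For every $\delta>0$ and each of (F1), (F2), (F3), this algorithm is $\delta$-optimal.*

**Theorem 2.** *In each feedback model, for connected $G$ and $\lambda\in\Lambda$,*
$$D\le\mathrm{OPT}+C\varepsilon^{-2/3}\log(2/\varepsilon),\qquad \mathrm{OPT}\ge\frac{(1-\|\lambda\|_\infty)(1-\varepsilon)^2}{2n\varepsilon}-\frac12,$$
*where $C$ depends only on $n$. So for fixed $G$ and $\delta$, the stationary mean backlog of the algorithm is $(1+o(1))\mathrm{OPT}$ as $\varepsilon\to0$, provided $\|\lambda\|_\infty$ stays bounded away from 1.*

**Theorem 3.** *Let $G$ be complete, $n\ge2$, and $\lambda_i=(1-\varepsilon)/n$. In each feedback model, as $\varepsilon\to0$ with $n$ fixed,*
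$$\mathrm{OPT}=\frac{n-1}{2n\varepsilon}+O(1),\qquad D=\mathrm{OPT}+\Theta(\log(1/\varepsilon)).$$

## 3 Proof of Theorem 1: An Overview

**Agreement.** A node can stay in its gate for as long as its coins dictate, so all nodes may gather in their gates. There, any disagreement about moduli or phases, and any repeated label, can make a guarded attempt fail. Levels grow so slowly that the chances of a successful joint restart have a divergent sum. Once the nodes agree, they agree forever.

**Existence of certified plans.** This is the main difficulty. A good tailored algorithm starts from queues that everyone knows to be empty, and it is never interrupted. Our nodes must interrupt it, and packets keep arriving while they try to confirm that the queues are empty. Moreover, a packet left over for a whole frame adds 1 to the mean backlog, which exceeds the allowed error.

Two observations resolve this. First, superadditivity forces an optimal finite-horizon rule to have a small second moment halfway through its run. Second, a node can present its leftover packets to that rule as new arrivals. Since no history allows a continuation much better than the optimum, no fixed history of positive probability can lead to a continuation much worse.

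**Summation.** Inequality (1) telescopes over a serving stage. Its negative term, with a further allowance of $\delta/2$ per slot, pays for the gates, for measuring, and for the rare stages whose box misses $\lambda$.

## 4 Preliminaries: Finite Horizons and Known Results

### 4.1 Finite horizons

Fix $G$ and $\lambda\in\Lambda$, and write $V_h=V_h(\lambda)$. The minimum defining $V_h$ is attained by one of finitely many deterministic rules.

With shared randomness, the nodes can draw independent schedules that serve each $i$ with probability at least $\lambda_i+\varepsilon/n$. The drift of $Q_i^2$ is then at most $1-2\varepsilon Q_i/n$. Thus
$$\mathrm{OPT}\le D\le n^2/\varepsilon.\tag{2}$$

Let $\mathcal F_t$ be generated by the seed and the arrivals before slot $t$.

**Lemma 4.** *Every tailored algorithm satisfies $\mathbb E\big[\sum_{s=t}^{t+h-1}\|Q(s)\|\mid\mathcal F_t\big]\ge V_h$. Consequently $V_h/h\to g:=\sup_hV_h/h$, and $g\le D$.*

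*Proof.* Given $\mathcal F_t$, the continuation is a tailored algorithm driven by the new arrivals. Feedback depends only on attempts. So the same attempts can be made in a system that is empty at time $t$, and its queues are never larger. This proves the inequality. It implies that $V_h$ is superadditive and that $V_h/h\le D$. Fekete's lemma gives the limit. ∎

**Lemma 5.** *There are deterministic tailored algorithms, one for each $h$, with*
$$\sum_{t<h}\mathbb E\|Q(t)\|\le gh+o(h),\qquad\mathbb E\|Q(h)\|^2=o(h).$$

*Proof.* Use a rule attaining $V_{2h}\le2gh$. Let $d(h)=\max_{s\le h}(gs-V_s)=o(h)$. By Lemma 4, each half of the run has expected cost at least $gh-d(h)$. Hence each has expected cost at most $gh+d(h)$.

Let $y=\|Q(h)\|_\infty\le h$. The first $y$ slots of the second half cost at least $y^2/2$. Given $\mathcal F_h$, the remaining slots have expected cost at least $g(h-y)-d(h)$. So $\mathbb Ey^2/2\le g\,\mathbb Ey+2d(h)$. Since $gy\le y^2/4+g^2$, we get $\mathbb Ey^2=o(h)$. ∎

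### 4.2 Known results

Besides standard concentration and limit theorems, we use the following.

**Comparison theorem** [19, Theorem 14.2.2]. Let $X_j$ be a Markov chain, let $\Psi,f\ge0$ be functions, and let $s\ge0$ be a constant. If $\mathbb E_x\Psi(X_1)\le\Psi(x)-f(x)+s$ for all $x$, then $\mathbb E_x\sum_{j<\nu}f(X_j)\le\Psi(x)+s\,\mathbb E_x\nu$ for every stopping time $\nu$.

**Kingman's results** [20]. Let $M$ be the supremum of a random walk with i.i.d. steps of mean $-a<0$ and variance $s^2$. Then $\mathbb EM\le s^2/(2a)$. If the steps are uniformly bounded, $a\to0$, and $s^2$ has a positive limit, then $aM$ converges in law to an exponential variable.

**Rio's inequality** [21]. Let $\xi_1,\dots,\xi_h$ be i.i.d. and centered, with variance $s^2>0$. Their sum can be coupled with a normal variable of mean 0 and variance $hs^2$ so that the mean square difference is at most $C_0\mathbb E\xi_1^4/s^2$. The constant $C_0$ is absolute. For centered Bernoulli variables, the bound is at most $C_0$.

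### 4.3 Notation

From now on $G$ is connected. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$, except where stated.

## 5 Proof of Theorem 1

Call the network *aligned* if all nodes are about to start a check, with equal moduli and distinct labels.

**Lemma 6.** *From every initial state, the network almost surely becomes aligned.*

**Lemma 7.** *For every $\lambda\in\Lambda$ and all sufficiently large $T$, some plan is certified at every $\mu\in[0,1]^n$ with $\|\mu-\lambda\|_\infty\le2T^{-4}$. Moreover, $\varepsilon(\mu)\ge1/T$ for these $\mu$.*

**Cycles.** In an aligned network, polls are correct and no guarded attempt fails. All nodes leave the gate together, after a geometric number of checks with mean $2^n$. After the comparison step they have the same level and type. They therefore finish the frame together and are aligned again.

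Stages have finitely many frames, so some node eventually runs an opening frame. After that frame's comparison step, all nodes are in an opening frame of the same level. From then on $N=n$, the recorded graph is correct, and all nodes compute the same boxes and plans.

By Hoeffding's inequality, a box at level $k$ misses $\lambda$ with probability at most
$$\beta_k=2n\exp(-2m_k2^{-7k}).$$
By Lemma 7, a stage of sufficiently high level is accepted whenever its box contains $\lambda$. So almost surely some stage is accepted, and the nodes later return to level 1.

A *cycle* runs from the start of level 1 to the end of the next serving stage. At the start of a cycle, the state consists of a labelling and a queue vector $q$. The law of the cycle length $L$ does not depend on this state, because the first survey draws a fresh uniform labelling.

Gate lengths are independent of the reported counts and the labellings. A frame of level $k$ has mean square length at most $CT^2$. Let $\tau$ be the total length of the measuring stages in a cycle. Condition on the boxes and labellings of the cycle, and let $k$ be the accepted level. If $k_0$ is large, then
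$$\mathbb E\tau^2\le m^3,\qquad\mathbb EL^2\le m^{21}.\tag{3}$$
For large $k$, level $k+1$ is reached with probability at most $\beta_k$, and $m_{k+1}=m_k^4$. Hence the unconditional mean $\mathbb EL$ is finite.

Call a cycle *good* if its accepted box contains $\lambda$, and *bad* otherwise. We choose $k_0(n,\delta)$ so that (3) holds, so that
$$\mathbb E[L^2;\text{bad}]\le\sum_{k\ge k_0}m_k^{21}\beta_k\le\frac1{10n},\tag{4}$$
and so that the inequalities claimed below for $k\ge k_0$ hold. None of these requirements involves $\lambda$.

**Drift over a cycle.** Let $B=B(\lambda)$ and $\Psi(q)=B\|q\|_2^2$. The *charge* of a time interval is the sum of its backlogs plus the change in $\Psi$. Charges add over consecutive intervals. Each queue moves by at most one per slot. So an interval of $K$ slots that starts from $q'$ has charge at most
$$3nBK^2(1+\|q'\|).\tag{5}$$

Condition on the boxes and labellings of a good cycle. Let $q_r$ be the queue vector at the start of the $r$-th data period of the serving stage. By (1) and Lemma 4, this period has expected charge at most
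$$(D+\delta/2)T-BT^{1/3}\,\mathbb E(1+\|q_r\|).$$

Suppose the preceding gate and comparison take $K$ slots and start from $q'$. The length $K$ is independent of $q'$, and $\mathbb EK^2\le Ck^2$. Since $\|q'\|\le\|q_r\|+nK$,
$$\mathbb E(1+\|q'\|)\le(1+n\mathbb EK)\,\mathbb E(1+\|q_r\|).$$
By (5), these $K$ slots have expected charge at most $Ck^3B\,\mathbb E(1+\|q_r\|)$. For $k\ge k_0$ we have $Ck^3+1\le T^{1/3}$. So the whole frame has expected charge at most
$$(D+\delta/2)T-B\,\mathbb E(1+\|q_r\|).$$

For $r\le m^4$ and $k\ge k_0$, the expected time since the start of the cycle is at most $m^5/n$. Hence $\mathbb E\|q_r\|\ge\|q\|-m^5$. Keep the negative term for these frames only, and bound the measuring stages by (3) and (5). The expected charge of the good cycle is then at most
$$(D+\delta/2)Tm^{10}+Bm^9-(m^4-3nm^3)B(1+\|q\|).$$
Acceptance gives $B\le24nT$. So for $k\ge k_0$ this is at most
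$$(D+\delta)Tm^{10}-2B(1+\|q\|).$$

Now $L\ge Tm^{10}$, and by (4) a cycle is good with probability at least $9/10$. By (4) and (5), bad cycles contribute at most $\frac3{10}B(1+\|q\|)$. Removing the conditioning gives
$$\mathbb E\Big[\sum_{t<L}\|Q(t)\|+\Psi(Q(L))\Big]\le\Psi(q)+(D+\delta)\mathbb EL-B(1+\|q\|).\tag{6}$$

**Concluding Theorem 1.** Fix a labelling, and let $o$ be the cycle-start state with this labelling and empty queues. We claim that every cycle-start state leads to $o$.

Suppose that no packets arrive. Each check serves every node in its reserved slot, so a long enough first gate empties all queues. The cycle ends after finitely many stages, by Lemma 7 applied to the zero vector. Its last survey may produce the fixed labelling. This finite scenario has positive probability, since every $\lambda_i<1$. Changing the fair bit in one survey changes its length by one, so $o$ is also aperiodic.

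By (6) and Foster's criterion, the chain observed at cycle starts returns to a finite set in finite expected time. Since $o$ is accessible from that set, it too is reached in finite expected time. With $\mathbb EL<\infty$ and Lemma 6, this gives property 1.

Start at $o$. Let $\nu$ be the number of cycles until a cycle ends at $o$, and let $S$ be their total length. Then $\mathbb ES=\mathbb E\nu\,\mathbb EL$. The comparison theorem and (6) give
$$\mathbb E\sum_{t<S}\|Q(t)\|\le(D+\delta)\,\mathbb ES.$$
The regenerative formula for the stationary mean yields property 2. ∎

## 6 Proof of Lemma 6: Alignment

**Growth of parameters.** A fresh modulus exceeds $2+\log_2\log_2t$ with probability $O(t^{-4})$, and surveys never increase a modulus. So almost surely, for all large $t$, all moduli at time $t$ are at most $2+\log_2\log_2t$.

Except for a stage in progress at time 0, passing from level $k-1$ to level $k$ takes at least $2^{T^2/4}$ slots. Thus every node has $T\le2\sqrt{\log_2t}$ beyond a deterministic time that depends on the initial state.

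The prime $P_N$ is bounded by a polynomial in $N$. Steps 2–5 of a frame take at most $T+O(kN^4)$ slots, whatever the node hears. In particular, the loop in step 2 stops by $j=\kappa$.

Fix a large $t$ at which these bounds hold. We prescribe at most one fair coin per node per slot, in a way that leads to alignment within $C\sqrt{\log t}$ slots.

**Step 1: gathering.** Lost nodes stay lost. In every new check, a node inputs 0 to poll $v$, inputs 1 to the last poll, and attempts in every free slot. Such a node cannot leave its gate except by becoming lost. After at most $C\sqrt{\log t}$ slots, every node is lost or is repeating checks of this kind.

**Step 2: detecting an inconsistency.** Suppose no node is lost. We go to Step 3 as soon as one is. There are three cases.

*Two neighbors have different moduli.* Their checks have distinct prime lengths $P$ and $P'$. Within $PP'$ slots, the guarded reserved slot of one coincides with a free slot of the other. The first node then becomes lost.

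*Two neighbors $i,j$ have the same modulus but different phases.* Node $j$ has guarded slots $z$ and $z+N$ in the first two passes of its poll $v$. It also has the guarded slot $2bv$. In the check of $i$, these positions are shifted by some $d\not\equiv0\pmod{P_N}$.

Every reserved position is at cyclic distance more than $b$ from every other non-free position. So if $z+d$ and $z+N+d$ are both non-free, both lie in $\{0,\dots,b-1\}$. Then $d$ has a representative with $0<|d|<b$, and $2bv+d$ is free. In either event, $j$ becomes lost within one period.

*All moduli and phases agree.* If the labels are distinct, the network is aligned at the next check. Otherwise two nodes within distance $N$ share a label $v$. This is clear if $n\le N+1$. If $n>N+1$, apply the pigeonhole principle to a connected set of $N+1$ nodes. In the next check, let one of the two input 1 to poll $v$. Unless some node is lost earlier, a guarded attempt of the other fails during that poll.

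**Step 3: restarting.** A lost node attempts in every slot, so each of its neighbors is lost by its next guarded reserved slot. After $n$ times the longest check length, all nodes are lost. With a positive probability depending only on $n$, they now become active together, with modulus $n$ and distinct labels.

**Concluding Lemma 6.** The scenario has conditional probability at least $c\,2^{-C\sqrt{\log t}}$. Apply it at the times $t=j^2$. For large $j$, it ends before time $(j+1)^2$ and has probability at least $1/j$. Lévy's conditional Borel–Cantelli lemma completes the proof. ∎

## 7 Proof of Lemma 7: Certified Plans

In this section constants may depend on $G$ and $\lambda$, but not on $T$ or $q$.

### 7.1 Absorbing leftover packets

**Proposition 8.** *Fix $c_0,\eta>0$. For all large $h$ there is a deterministic distributed rule, in which each node knows its own initial queue, with the following property. Suppose the initial vector $y$ is independent of the arrivals, $\mathbb E\|y\|^2\le c_0$, and $y_i=0$ whenever $\lambda_i=0$. Then*
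$$\sum_{t<h}\mathbb E\|Q(t)\|\le(g+\eta)h,\qquad\mathbb E\|Q(h)\|_2^2\le\eta h.$$

*Proof.* Fix an integer $\ell$. The nodes run the rule of Lemma 5 on virtual queues $\tilde Q$ that start empty. Virtual arrivals equal real arrivals, with one change. Within the first $\ell$ slots, node $i$ declares an arrival in each of its first $y_i$ slots without a real arrival, as far as such slots exist.

Let $r_i(t)$ be $y_i$ minus the number of declarations made before slot $t$. By induction,
$$Q_i(t)\le\tilde Q_i(t)+r_i(t).$$
Let $J_i$ be the number of slots without a real arrival at $i$ among the first $\ell$. Then $r_i(\ell)=(y_i-J_i)^+\le y_i^2/(1+J_i)$. Since $\lambda_i<1$, we can fix $\ell$, independently of $h$ and of the law of $y$, so that $\mathbb E\|r(\ell)\|\le\eta/2$.

Let $\omega$ be the pattern of virtual arrivals in the first $\ell$ slots. By the assumption on zero rates, $\omega$ has positive probability under the unmodified arrival law. There are finitely many such patterns, so each has probability at least some $\pi_\ell>0$.

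Consider the rule of Lemma 5 under the unmodified law. By Lemma 4, its expected cost given any pattern is at least $V_{h-\ell}=gh-o(h)$. The average over patterns is at most $gh+o(h)$. Hence its expected cost given any one pattern is at most $gh+o(h)/\pi_\ell$. Likewise, its conditional second moment at time $h$ is at most $o(h)/\pi_\ell$.

Given $\omega$, the virtual system has exactly this conditional law. The real cost is therefore at most $gh+o(h)+\ell\sqrt{c_0}+\eta h/2$. The real second moment at time $h$ is at most $o(h)+2c_0$. ∎

### 7.2 The plan

Let $\gamma=\varepsilon/(3n)$, so that $B(\lambda)=8/\gamma$. We allow any $B\in[4/\gamma,16/\gamma]$. Let $\Gamma$ denote the left side of (1), with rates $\lambda$ and coefficient $B$. Put
$$f(q)=\sum_iq_i\min(q_i,\gamma T).$$

The vector $\lambda+3\gamma\mathbf 1$ has load at most 1. By rational approximation, some periodic sequence of independent sets serves each $i$ with frequency at least $\lambda_i+2\gamma$.

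The plan begins with one poll, which asks whether some $q_i$ exceeds $M\sqrt T$. The constant $M$ is chosen below. The nodes then follow the periodic sequence.

Let $A_i[s,t)$ count the arrivals in $[s,t)$, and let $S_i[s,t)$ count the service offered there by the periodic sequence. While that sequence is in use, the queue recursion gives
$$Q_i(t)\le(q_i-\gamma t)^++Z_i(t),\qquad Z_i(t)=1+\max_{s\le t}\big(A_i[s,t)-S_i[s,t)+\gamma(t-s)\big).\tag{7}$$
Since $S_i[s,t)\ge(\lambda_i+2\gamma)(t-s)-C$, Hoeffding's inequality and a union bound give $\mathbb EZ_i(t)^2\le C$, uniformly in $t$. We also have
$$\sum_i\sum_{t<T}(q_i-\gamma t)^+\le\frac{2f(q)}\gamma,\qquad\sum_i\big((q_i-\gamma T)^+\big)^2\le\|q\|_2^2-f(q).\tag{8}$$

**Case One: some $q_i>M\sqrt T$.** The nodes follow the periodic sequence until time $T$. By (7) and (8),
$$\Gamma\le-Bf(q)/2+C_1T+CB(1+\|q\|),$$
where $C_1$ does not depend on $M$. For large $T$ we have $Bf(q)/4\ge f(q)\ge M^2T$. Taking $M^2=C_1$ gives
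$$\Gamma\le-Bf(q)/4+CB(1+\|q\|).$$

**Case Two: all $q_i\le M\sqrt T$.** For large $T$, we have $f(q)=\|q\|_2^2$, and truncation at $T$ hides nothing from the nodes. They follow the periodic sequence until time $u=\lceil T^{2/3}\rceil$. At that time $Q_i(u)\le Z_i(u)$, and $Q_i(u)=0$ if $\lambda_i=0$.

For the remaining $T-u$ slots they use Proposition 8, with $(1+16/\gamma)\eta=\delta/8$. This gives
$$\Gamma\le-Bf(q)/2+Cu+(g+\delta/8)T.$$

**Concluding Lemma 7.** For $0\le R\le\gamma T$ we have $f(q)\ge R\|q\|-nR^2$. Take $R=12T^{1/3}$, and recall that $V_T=gT-o(T)$. In both cases, for all large $T$, uniformly in $q$ and $B$,
$$\Gamma\le V_T(\lambda)+\delta T/4-2BT^{1/3}(1+\|q\|).\tag{9}$$

Now let $\|\mu-\lambda\|_\infty\le2T^{-4}$. For large $T$ we have $\varepsilon(\mu)\in[\varepsilon/2,2\varepsilon]$. Thus $\varepsilon(\mu)\ge1/T$, and $B=B(\mu)$ is allowed in (9).

The two laws of the arrivals over $T$ slots are within total variation distance $2nT^{-3}$. The random variable in (1) has absolute value at most $3nBT^2(1+\|q\|)$. So replacing $\lambda$ by $\mu$ changes $\Gamma$ by at most $CB(1+\|q\|)/T$. Similarly, it changes $V_T$ by at most $C/T$. Hence (9) implies (1). ∎

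## 8 Proof of Theorem 2

By (2) we may assume that $\varepsilon$ is small. We construct a tailored algorithm under (F1), which is then available in the other models too. All nodes simulate a centralized system on a slightly smaller scale.

**Parameters.** Use frames of exactly $T=\lceil\varepsilon^{-4/3}\rceil$ slots. In the first $K=O(\log T)$ slots of frame $r$, the nodes announce the vector $Y_{r-1}$ of arrival counts in the previous frame. Put
$$\eta=\frac{K+2^n+2n}{\varepsilon T},\qquad T'=\lfloor(1-\eta)^2T\rfloor,\qquad\alpha=\sqrt{T/T'}.$$
Then $\alpha=1+O(\varepsilon^{1/3}\log(1/\varepsilon))$ and $\alpha T'\le(1-\eta)T$.

Apply Rio's inequality twice. It couples $Y\sim\mathrm{Bin}(T,\lambda_i)$ with $Y'\sim\mathrm{Bin}(T',\lambda_i)$ so that
$$e=(Y-\lambda_iT)-\alpha(Y'-\lambda_iT')$$
has mean 0 and variance at most $C$. Using the shared seed, the nodes sample $Y'_r$ given $Y_r$ from these couplings, independently over nodes and frames. They draw $Y'_{-1}$ from the seed alone.

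**Simulation.** In frame $r$, the nodes simulate $T'$ slots of a centralized scheduler, with the $Y'_{r-1}$ arrivals placed uniformly at random. The simulated arrivals are thus independent Bernoulli variables with rates $\lambda$. If $d_r$ is the vector of simulated departures, the simulated queues satisfy
$$Q'_{r+1}=Q'_r+Y'_{r-1}-d_r.$$

Choose a scheduler whose average cost is at most $\mathrm{OPT}+1$. Some residue class of times modulo $T'$ also has lower limiting average cost at most $\mathrm{OPT}+1$. Before frame 0, advance the simulation to that class, using arrivals drawn from the seed. Then
$$\liminf_{R\to\infty}\frac1R\sum_{r\le R}\mathbb E\|Q'_r\|\le\mathrm{OPT}+1.\tag{10}$$

**Real service.** The target service in frame $r$ is
$$s_r=\alpha d_r+(T-\alpha T')\lambda+2\cdot\mathbf 1.$$
Since $\rho(d_r)\le T'$, we have $\rho(s_r)\le T-\varepsilon\eta T+2n=T-K-2^n$. After rounding up, $s_r$ is covered by independent sets with integer multiplicities $n_\sigma$ that sum to $T-K$.

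Schedule these sets in the order of the points $j/n_\sigma$, $1\le j\le n_\sigma$. In each prefix of this order, a node's service differs from its proportional share by at most $2^n$. So any $u$ consecutive slots of the frame offer node $i$ at least $us_{r,i}/T-C\log T$ services.

**The queue bound.** Fix a node and drop its index. With $z_r=Y'_r-\lambda T'$,
$$Y_r-s_r=\alpha(Q'_{r+1}-Q'_r)+\alpha(z_r-z_{r-1})+e_r-2.\tag{11}$$
Define
$$\Delta_r=C\log T+\alpha|z_r|+\alpha|z_{r-1}|+|e_r|+\max_{u\le T}\big|A[rT,rT+u)-uY_r/T\big|.$$
Always $\Delta_r\le CT$. By Hoeffding's inequality, $\mathbb P(\Delta_r>C\sqrt{T\log T})\le T^{-3}$.

The queue at time $t=(r+\theta)T$, $0\le\theta<1$, is at most 1 plus the largest net input over an interval ending at $t$. Suppose that interval starts in frame $j$. Sum (11) over it, interpolating linearly in the two end frames, and discard the nonpositive term from the initial simulated queue. This gives
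$$Q(t)\le\alpha\big((1-\theta)Q'_r+\theta Q'_{r+1}\big)+2+\Delta_r+\max_{j\le r}\sum_{j<l<r}(e_l-1)+\max_{j\le r}\big(\Delta_j-(r-j)\big).$$

The first maximum has mean at most $C$, by Kingman's bound. Only $O(T)$ terms of the second can be positive, so its mean is at most $C\sqrt{T\log T}$. With (10), we obtain
$$D\le\alpha(\mathrm{OPT}+1)+C\sqrt{T\log T}.$$
Together with (2), this proves the first inequality.

**The bound on OPT.** By linear programming duality, some $w\in[0,1]^n$ has $w\cdot\lambda=1-\varepsilon$ and $w\cdot\sigma\le1$ on $\mathcal I(G)$. Under any scheduler, the backlog dominates the walk
$$R(t+1)=(R(t)+w\cdot A(t)-1)^+,\qquad R(0)=0.$$
In stationarity, the reflection term lies in $[0,1]$ and has mean $\varepsilon$. Squaring the recursion gives $2\varepsilon\,\mathbb ER\ge\operatorname{Var}(w\cdot A)-\varepsilon$. By Cauchy–Schwarz, $\operatorname{Var}(w\cdot A)\ge(1-\|\lambda\|_\infty)(1-\varepsilon)^2/n$. ∎

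## 9 Proof of Theorem 3

Let $W(t)=\|Q(t)\|$ and $X(t)=\|A(t)\|-1$. Call slot $t$ *wasted* if no packet departs in it, and let $U(t)$ be the indicator of this event. Then
$$W(t+1)=W(t)+X(t)+U(t).$$
The variable $X(t)$ has mean $-\varepsilon$ and is independent of $(W(t),U(t))$.

Write $\langle F\rangle=h^{-1}\sum_{t<h}\mathbb EF(t)$. Summing the drifts of $W$ and $W^2$ from an empty start gives
$$\langle W\rangle=\frac{\mathbb EX^2+(1-2\varepsilon)\varepsilon}{2\varepsilon}+\frac{\langle WU\rangle}\varepsilon+\frac{(1-2\varepsilon)\mathbb EW(h)-\mathbb EW(h)^2}{2\varepsilon h}.\tag{12}$$
A work-conserving scheduler minimizes $W$ pathwise, has $WU=0$, and keeps the moments of $W(h)$ bounded. So the first term of (12) is $\mathrm{OPT}$. It equals $(n-1)/(2n\varepsilon)+O(1)$.

### 9.1 Upper bound under (F1)

Assume $\varepsilon\le1/2$. The tailored algorithm runs in epochs. Each epoch has a commonly known scale $x$, which is a power of 2, and a marked node. Initially $x=1$ and node 1 is marked.

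1. The marked node attempts alone for $\lfloor x/2\rfloor$ slots.
2. The nodes run rounds of $n$ slots, with node $i$ attempting in slot $i$. A node whose queue lies outside $[x/(16n),4x]$ at the start of a round raises an *alarm* by attempting throughout that round. Every other node then fails in its own slot. After this round, all go to step 3.
3. The nodes record their queues. The new scale is the largest power of 2 not exceeding $\max(1,\|Q\|_\infty)$. They mark the first node whose recorded queue is at least the new scale, or node 1 if all are empty.

The largest queue stays between $x/(16n)-C$ and $4x+C$. So consecutive scales differ by a bounded factor, and step 3 takes a bounded number of polls. It follows that $x/C\le1+W\le Cx$ throughout the epoch. Rounds without an alarm waste nothing, so at most $C$ slots of the epoch are wasted. Hence the epoch contributes at most $Cx$ to $\sum WU$.

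For large $x$, all queues lie in $[x/(8n),3x]$ after step 1 with probability at least $1/2$. Until an alarm, each queue then has independent increments per round, with mean $-\varepsilon$ and variance at most 1. By Kolmogorov's inequality, the epoch lasts at least
$$\ell(x)=\lceil c\min(x^2,x/\varepsilon)\rceil$$
slots with probability at least $1/4$. For small enough $c$, this also holds for bounded $x$.

Give weight $1/x+\varepsilon$ to each slot of the epoch that is among its first $\ell(x)$. The total weight of the epoch is at most $Cx$, and its conditional mean is at least $cx$. Sum over the epochs that start before time $h$. Only the last can extend beyond $h$, so
$$\langle WU\rangle\le C\Big\langle\frac1{1+W}\Big\rangle+C\varepsilon+\frac{C\,\mathbb E(1+W(h))}h.\tag{13}$$

The function $\varphi(w)=(w+2)\log(w+2)$ is increasing on $[-1,\infty)$. Also $\mathbb EX^2\ge\mathbb P(X=-1)\ge1/4$. By Taylor's theorem, the drift of $\varphi(W)$ is at least $-\varepsilon\varphi'(W)+c/(1+W)$. Summing and using Jensen's inequality gives
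$$\Big\langle\frac1{1+W}\Big\rangle\le C\varepsilon\log(2+\langle W\rangle)+\frac{C\,\mathbb E\varphi(W(h))}h.\tag{14}$$

Substitute (13) and (14) into (12). The boundary terms total at most $C/(\varepsilon h)$, because $C\varphi(w)-w^2$ is bounded above. Thus
$$\langle W\rangle\le\mathrm{OPT}+C\log(2+\langle W\rangle)+C/(\varepsilon h).$$
This first gives $\langle W\rangle\le C/\varepsilon$. Substituting back and letting $h\to\infty$ gives $D\le\mathrm{OPT}+C\log(1/\varepsilon)$.

### 9.2 Lower bound under (F3)

**Proposition 9.** *Let $\varepsilon$ be small, and consider any tailored algorithm. Suppose that $W(t)=y$ with $\varepsilon^{-1/4}/2\le y\le3\varepsilon^{-1/2}$. Given $\mathcal F_t$, with probability at least $c$ one of the next $Cy^2$ slots is wasted while $y/8<W<2y$.*

*Proof.* Condition on $\mathcal F_t$. Consider the next $\ell=\lfloor sy^2/(\lambda_1(1-\lambda_1))\rfloor$ slots, where $s>0$ is chosen below.

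The event that the attempt vectors follow a given sequence is an intersection of $n$ events, each depending on the arrivals at one node. Given such an event, the next attempts of the nodes are therefore independent.

Define a deterministic *reference sequence* of nodes recursively. Condition on each earlier reference node having attempted alone in its slot. Let $u_j$ be the probability that $j$ attempts alone in the next slot. The next reference node $i$ maximizes $u_i$; it is arbitrary if the conditioning event is null. By independence, for $j\ne i$,
$$\mathbb P(\text{nobody attempts})\cdot\mathbb P(\text{exactly }i,j\text{ attempt})=u_iu_j\ge u_j^2.$$
So the probability of silence or a collision is at least $2u_j$.

Let $\mathcal B$ be the event that one of the $\ell$ slots is wasted. Sum the last bound over $j$ and over the time of the first deviation from the reference sequence. The probability that a first deviation occurs and has exactly one attempting node is at most $\frac{n-1}2\mathbb P(\mathcal B)$.

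Let $Z_i$ be $Q_i(t)$, plus the arrivals at $i$ in the $\ell$ slots, minus the number of occurrences of $i$ in the reference sequence. The means of the $Z_i$ sum to $y-\varepsilon\ell$. Fix $i$ with $\mathbb EZ_i\le y/n$. If there is neither waste nor deviation, then $Z_i=Q_i(t+\ell)\ge0$. Hence, by the central limit theorem,
$$n\,\mathbb P(\mathcal B)\ge\mathbb P(Z_i<0)\ge\bar\Phi\Big(\frac1{n\sqrt s}\Big)-o(1),$$
where $\bar\Phi$ is the standard normal tail and $o(1)$ refers to $\varepsilon\to0$.

Up to the first wasted slot, $W$ equals the random walk started at $y$ with steps $X$. Since $\varepsilon\ell=o(y)$, Donsker's theorem and the reflection principle apply. This walk leaves $(y/8,15y/8)$ within $\ell$ steps with probability at most
$$4\bar\Phi\Big(\frac7{8\sqrt{ns}}\Big)+o(1).$$
For $n\ge2$ we have $7/(8\sqrt n)>1/n$. So we can fix $s$ small enough that $4\bar\Phi(7/(8\sqrt{ns}))$ is at most $\bar\Phi(1/(n\sqrt s))/(2n)$. Subtracting the exit probability from $\mathbb P(\mathcal B)$ proves the proposition. ∎

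**Concluding Theorem 3.** Fix a small $\varepsilon$, use the rules of Lemma 5, and let $h\to\infty$. By (12),
$$D\ge\mathrm{OPT}+\langle WU\rangle/\varepsilon-o(1).$$
It suffices to show that $\langle WU\rangle\ge c\varepsilon\log(1/\varepsilon)$ for large $h$. We may assume that $\langle WU\rangle\le\varepsilon\log(1/\varepsilon)$.

Let $\varepsilon^{-1/4}\le x\le\varepsilon^{-1/2}$. The process $W$ dominates the work-conserving backlog. So Kingman's limit theorem gives $\langle\mathbf 1\{W\ge2x\}\rangle\ge1/2$ for large $h$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(w)=\min((w-x)^+,x)$. Then $\psi\ge0$ and $\psi'(W)\le W$. The steps of $W$ have size at most $n$. Summing the drift of $\psi(W)$ gives
$$0\le-\frac{\varepsilon x}2+\langle WU\rangle+\frac{n^2}2\big\langle\mathbf 1\{x/2\le W\le3x\}\big\rangle.$$
Hence $\langle\mathbf 1\{x/2\le W\le3x\}\rangle\ge c\varepsilon x$.

Apply Proposition 9 at each of these times, omitting the last $Cx^2$ slots. Each wasted slot is counted at most $Cx^2$ times. So for large $h$,
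$$\big\langle WU\,\mathbf 1\{x/16<W<6x\}\big\rangle\ge\frac x{16}\cdot\frac{c\varepsilon x}{Cx^2}\ge c\varepsilon.$$
Let $x$ run through the powers of 100 in $[\varepsilon^{-1/4},\varepsilon^{-1/2}]$. The intervals $(x/16,6x)$ are disjoint, and there are at least $c\log(1/\varepsilon)$ of them. Summing completes the proof. ∎

## 10 Discussion

For Bernoulli arrivals on a connected interference graph, one anonymous rule comes within any prescribed $\delta$ of the least mean backlog that its feedback permits. The remaining gap to a centralized scheduler is due to the nodes' limited observations, and knowing the instance cannot close it. On the symmetric collision channel this gap is logarithmic in $1/\varepsilon$, with or without carrier sensing.

These results concern steady state. Our stages are very long, and the proof of Lemma 7 gives no rate. The proof also relies on stochastic arrivals, so it does not cover the adversarial arrivals mentioned in a footnote of [1]. We leave open whether a rule as simple as that of [1] can be asymptotically optimal in heavy traffic on every graph.
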